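# Per-Step CVaR Controls Trajectory Risk in POMDPs: Exact Worst Case and Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Applying Conditional Value at Risk (CVaR) to the immediate cost under the belief makes a POMDP planner risk-averse without changing its search. It has been unclear what this objective guarantees about the total cost the agent actually pays. We show that, up to a sharp correction, it equals the worst-case CVaR of that total over all hidden temporal correlations consistent with the belief MDP. We first compute this worst case exactly: it is the per-step objective with the risk level replaced by an adversarial martingale. If immediate costs have bounded densities and temporal-difference errors have bounded variance, freezing the level loses an additive constant in discounted infinite-horizon problems, uniformly in the discount factor. Over $T$ undiscounted steps it loses $O(\log T)$. For belief processes that forget their past, we find the exact limiting constants. Finally, under mixing, density and action-gap conditions, the unmodified per-step policy is minimax optimal for trajectory CVaR among all history-dependent policies, up to $\exp(-\Omega(\sqrt H))$ at effective horizon $H$. The exponent $\sqrt H$ cannot be improved.

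## 1 Introduction

An agent that cannot see its state also cannot see the costs it accumulates. A hidden hazard with probability $0.1$ at every step might strike on a tenth of the steps of each mission, or on every step of one mission in ten. The two cases can have the same observations and the same per-step cost distributions, yet very different mission risk.

Pariente and Indelman [1] proposed the *CVaR cost* formulation, which minimizes the expected sum of the CVaRs of the immediate costs under the beliefs. It remains an ordinary MDP, whereas static CVaR needs an augmented state [2, 3, 4] and iterated CVaR needs a different backup [5]. Their guarantees concern the accuracy with which this objective is computed. As a limitation, they note that it does not directly control the tail of the cumulative cost and may understate it under strong temporal correlation. Their experiments nevertheless often show good trajectory tails. They also leave adaptive choice of the risk level open.

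We determine how the two risks are related. The per-step objective already charges for the worst hidden dependence that is unrelated to the observations. To do more harm, hidden dependence must make the observations informative about whether the trajectory is in the tail. That information raises the tail cost once, when it arrives, but lowers it at every later step. Balancing these effects leaves a correction much smaller than the $\sqrt T$ fluctuations of the return. We prove the following.

1. **The exact worst case.** For any POMDP and policy, the largest trajectory CVaR consistent with the belief MDP is a CVaR cost with a martingale risk level. One POMDP attains it at all levels (Theorem 4.1). This gives an exact minimax recursion with an adaptive level (Corollary 4.2).
2. **Finite-time trajectory guarantees.** We bound the trajectory CVaR by the CVaR cost plus a weighted sum of temporal-difference variances. The bound is attained, and under a hazard-rate condition it is free of the risk level (Theorem 5.1).
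3. **Sharp asymptotics.** When the belief process forgets its past, we find the exact first-order size of the correction, including for discrete costs (Theorem 5.2).
4. **Minimax optimality of CVaR cost planning.** Any guarantee for the CVaR cost transfers to trajectory risk (Corollary 6.1). Under regularity conditions, the minimax regret of the optimal CVaR cost policy is exponentially small in $\sqrt H$, and this exponent is tight (Theorem 6.2).

## 2 Preliminaries

### 2.1 Conditional Value-at-Risk

For an integrable $Y\ge0$ and $p\in(0,1)$, let $\mathrm{VaR}_p(Y)\triangleq\inf\{y:P(Y>y)\le p\}$. This function of $p$ is nonincreasing and right-continuous, and $\mathrm{VaR}_p(Y)>y$ if and only if $p<P(Y>y)$. For $m\in[0,1]$ we use the standard identities [6, 7]

$$m\,\mathrm{CVaR}_m(Y)=\int_0^m\mathrm{VaR}_p(Y)\,dp=\max_{0\le\zeta\le1,\ \mathbb E\zeta=m}\mathbb E[Y\zeta]=\inf_y\{my+\mathbb E(Y-y)^+\}.\tag{1}$$

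The left side is $0$ at $m=0$. For $0<m<1$, the infimum is attained at $\mathrm{VaR}_m(Y)$. The variable $Y$ has a density bounded by $f$ if and only if $\mathrm{VaR}_p(Y)-\mathrm{VaR}_{p'}(Y)\ge(p'-p)/f$ for all $p<p'$.

We also use the distributional transform [8]. If $S(y)=P(Y>y)$ and $\xi$ is an independent uniform variable, then $u=S(Y)+\xi\,(S(Y-)-S(Y))$ is uniform on $(0,1)$, and $Y=\mathrm{VaR}_u(Y)$ almost surely.

### 2.2 Partially Observable Markov Decision Process

A POMDP $M$ has standard Borel state and observation spaces, finitely many actions, an initial belief $b_0$ and a cost $c(x,a)\ge0$. The discount factor is $\gamma\in(0,1]$ and the horizon is $T\le\infty$, with $\gamma<1$ when $T=\infty$. A history $h_t=(a_0,z_1,\dots,a_{t-1},z_t)$ determines the belief $b_t$. We assume that $\mathbb E_{x\sim b_t}c(x,a)$ is bounded over histories and actions. Policies are deterministic functions of the history unless stated otherwise. The realized return and the remaining horizon are

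$$G_M^\pi\triangleq\sum_{t=0}^T\gamma^tc(x_t,a_t),\qquad R_t\triangleq\sum_{s=t}^T\gamma^{s-t}.$$

Write $P(dz\mid h,a)$ for the law of the next observation and $\nu(h,a)$ for the law of $c(x,a)$ under the belief at $h$. Let $q(h,a;p)$ be the $\mathrm{VaR}_p$ of $\nu(h,a)$, and abbreviate $q_t(p)=q(h_t,a_t;p)$.

### 2.3 CVaR Cost

Fix $\alpha\in(0,1)$. With $c_\alpha(b,a)$ the $\mathrm{CVaR}_\alpha$ of $c(x,a)$ for $x\sim b$, the objective of [1] is

$$V_\alpha^\pi\triangleq\mathbb E\sum_{t=0}^T\gamma^tc_\alpha(b_t,a_t),\qquad V_\alpha^*\triangleq\inf_\pi V_\alpha^\pi.$$

We will also evaluate the policy with VaR as the immediate cost:

$$W(h,p)=q(h,\pi(h);p)+\gamma\,\mathbb E\,W(h',p).\tag{2}$$

Here $h'$ is the next history, $W=0$ after time $T$, and for $T=\infty$ we take the bounded solution. By (1), $\alpha V_\alpha^\pi=\int_0^\alpha W(h_0,p)\,dp$.

## 3 Problem Formulation

Call two POMDPs *equivalent*, written $M'\sim M$, if they have the same actions and observations and admit the same kernels $P(\cdot\mid h,a)$ and $\nu(h,a)$. Their hidden state spaces may differ. These kernels are what the belief MDP retains about observations and costs. They leave the dependence between hidden costs at different times unspecified. Define the *worst-case trajectory CVaR*

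$$\overline C_\alpha^\pi\triangleq\sup_{M'\sim M}\mathrm{CVaR}_\alpha(G_{M'}^\pi).$$

This is the best upper bound on $\mathrm{CVaR}_\alpha(G_M^\pi)$ that can be deduced from the two kernels. We have two goals:

1. **Evaluation.** Determine $\overline C_\alpha^\pi$ and its distance from $V_\alpha^\pi$.
2. **Planning.** Determine how nearly a policy optimized for $V_\alpha^\pi$ minimizes $\overline C_\alpha^\pi$.

### 3.1 Comparison with Prior Work

1. **Bounds under unknown dependence.** With only marginal laws given, the comonotone coupling is worst [9]. This gives $\mathrm{CVaR}_\alpha(G)\le\sum_t\gamma^t\mathrm{CVaR}_\alpha(c(x_t,a_t))$. The right side also bounds $V_\alpha^\pi$ [1], but can exceed it by a multiple of the horizon (Section 7). Conditionally comonotone bounds treat laws given one common factor [10, 11]. Here each law is conditioned on a different stage of a filtration, and we apply the comonotone construction recursively.

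2. **Static CVaR.** Martingale risk levels come from the temporal decomposition of CVaR [12, 4]. That decomposition evaluates policies correctly but can fail to optimize them [13, 14]. Our planning results do not use its optimality. Exact methods track the accumulated cost [2], or its joint conditional law with the hidden state [3]. Corollary 4.2 adapts the budget idea of [2].

3. **Dynamic and per-step CVaR.** Iancu et al. [15] study multiplicative approximation of static risk by nested risk. Expected sums of conditional risk measures are also used in stochastic programming [16]. We know of no earlier result that identifies such a sum with worst-case trajectory risk up to a constant or logarithmic error.

The balance between martingale variation and concavity is borrowed from repeated games with incomplete information, where it produces square-root and logarithmic error terms [17, 18]. A related logarithm occurs in online knapsack problems [19].

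## 4 Worst-Case Trajectory Risk

Recursion (2) averages quantile functions over the next observation. The worst case is obtained by mixing the corresponding distributions instead. Fix $\pi$, put $\overline W=0$ after time $T$, and define for every history and action

$$N(h,a;p)\triangleq\mathrm{VaR}_p\big(\overline W(haz,u')\big),\qquad \overline W(h,p)\triangleq q(h,\pi(h);p)+\gamma N(h,\pi(h);p).\tag{3}$$

Here $z\sim P(\cdot\mid h,a)$, and $u'$ is an independent uniform variable. For $T=\infty$, take the increasing limit of the finite-horizon functions.

A *level process* is a $[0,1]$-valued martingale $(m_t)$ with $m_0=\alpha$, with respect to the histories generated by $\pi$.

**Theorem 4.1 (Exact Worst Case).** *For every POMDP $M$ and policy $\pi$, there is a POMDP $M^\pi\sim M$ such that, for every $\alpha\in(0,1)$,*

$$\overline C_\alpha^\pi=\mathrm{CVaR}_\alpha(G^\pi_{M^\pi})=\frac1\alpha\int_0^\alpha\overline W(h_0,p)\,dp=\max_m\frac1\alpha\,\mathbb E\sum_{t=0}^T\gamma^tm_t\,c_{m_t}(b_t,a_t),\tag{4}$$

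*where the maximum is over level processes.*

*Proof sketch.* In any equivalent POMDP, let $m_t$ be the posterior probability that the trajectory lies in the $\alpha$-tail. This bounds its CVaR by the last expression. In $M^\pi$, the hidden state is a rank that stays uniform given the history. It evolves so that the present cost and the future return are comonotone. See Appendix A. ∎

The constant process $m_t\equiv\alpha$ gives $V_\alpha^\pi$. Hence

$$\alpha\big(\overline C_\alpha^\pi-V_\alpha^\pi\big)=\max_m\Gamma(m)\ge0,\qquad\Gamma(m)\triangleq\mathbb E\sum_{t=0}^T\gamma^t\int_\alpha^{m_t}q_t(p)\,dp.\tag{5}$$

The static formulation in [1] takes the CVaR of the sum of belief-averaged costs. By (1), its value is the maximum in (4) with $c_{m_t}$ replaced by the mean $c_1\le c_{m_t}$. All our upper bounds therefore apply to it as well.

**Corollary 4.2 (Exact Minimax Planning).** *Let $T<\infty$ and $c\le c_{\max}$. Put $U_{T+1}(b,y)=(-y)^+$ and*

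$$U_t(b,y)=\min_{a,\ 0\le w\le c_{\max}}\Big\{\mathbb E_{x\sim b}(c(x,a)-w)^++\gamma\,\mathbb E\Big[U_{t+1}\Big(b',\frac{y-w}\gamma\Big)\,\Big|\,b,a\Big]\Big\}.$$

*Then $\min_\pi\overline C_\alpha^\pi=\min_y\{y+U_0(b_0,y)/\alpha\}$, where $\pi$ ranges over deterministic policies.*

This is an expected-cost MDP on the ordinary belief and one scalar. The proof, also in Appendix A, shows that $w$ can be taken to be a quantile of the immediate cost. Its level adapts to the probability that the worst-case return exceeds the remaining budget $y$.

## 5 Trajectory Risk Guarantees for the CVaR Cost

We now bound the loss from freezing the level. Define the temporal-difference errors of (2) and a horizon factor by

$$\delta_t\triangleq W(h_t,\alpha)-\mathbb E[W(h_t,\alpha)\mid h_{t-1}],\qquad\Lambda\triangleq\sum_{t=1}^T\frac{\gamma^t}{R_t}.$$

The errors $\delta_t$ depend only on the observed history. If $T=\infty$, then $\Lambda=\gamma$. If $\gamma=1$, then $\Lambda=\sum_{j=1}^T1/j\le1+\ln T$.

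**Theorem 5.1 (Finite-Time Guarantee).** *The following hold for every POMDP and policy.*

*(a) If every $\nu(h,a)$ has a density bounded by $f$, then*

$$\mathrm{CVaR}_\alpha(G_M^\pi)\le\overline C_\alpha^\pi\le V_\alpha^\pi+\frac f{2\alpha}\sum_{t=1}^T\frac{\gamma^t\,\mathbb E\delta_t^2}{R_t}.\tag{6}$$

*The second inequality is an equality if these laws are uniform on intervals of length $1/f$ and $\alpha+f\sum_{s\le t}\delta_s/R_s$ stays in $[0,1]$.*

*(b) Suppose every $\nu(h,a)$ has a density with hazard rate at most $\lambda$, and $\mathbb E[e^{s\delta_t}\mid h_{t-1}]\le e^{s^2\sigma^2/2}$ for all $s>0$ and all $t$. Then $\overline C_\alpha^\pi\le V_\alpha^\pi+\lambda\sigma^2\Lambda/2$.*

*(c) With no condition on the cost laws, $\overline C_\alpha^\pi\le V_\alpha^\pi+\big(\frac{1-\alpha}\alpha\sum_{t=1}^T\gamma^{2t}\mathbb E\delta_t^2\big)^{1/2}$.*

*Proof.* Let $m$ be a level process with increments $\Delta_t=m_t-m_{t-1}$. Expand $m_t-\alpha=\sum_{s\le t}\Delta_s$, exchange the sums and use the martingale property. This gives

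$$\mathbb E\sum_t\gamma^tq_t(\alpha)(m_t-\alpha)=\sum_{t\ge1}\gamma^t\mathbb E[\delta_t\Delta_t],\qquad\sum_t\gamma^t\mathbb E(m_t-\alpha)^2=\sum_{t\ge1}\gamma^tR_t\,\mathbb E\Delta_t^2.\tag{7}$$

The sums converge absolutely, since Markov's inequality bounds $q_t(\alpha)$.

(a) The density bound gives $\int_\alpha^mq_t\le q_t(\alpha)(m-\alpha)-(m-\alpha)^2/(2f)$, with equality for the stated uniform laws. By (7),

$$\Gamma(m)\le\sum_{t\ge1}\gamma^t\,\mathbb E\Big[\delta_t\Delta_t-\frac{R_t}{2f}\Delta_t^2\Big]\le\frac f2\sum_{t\ge1}\frac{\gamma^t\mathbb E\delta_t^2}{R_t}.$$

The last step is an equality for $\Delta_t=f\delta_t/R_t$. Now apply (5).

(b) The hazard bound gives $q_t(p)-q_t(p')\ge\lambda^{-1}\ln(p'/p)$ for $p<p'$. Therefore

$$\int_\alpha^mq_t\le q_t(\alpha)(m-\alpha)-\lambda^{-1}\big(m\ln(m/\alpha)-m+\alpha\big).$$

Put $\ell_t=m_t/m_{t-1}$, with $0/0=1$. Then $\mathbb E[m_t\ln(m_t/\alpha)]=\sum_{s\le t}\mathbb E[m_{s-1}\ell_s\ln\ell_s]$, so

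$$\Gamma(m)\le\sum_{t\ge1}\gamma^t\,\mathbb E\Big[m_{t-1}\,\mathbb E\Big[\ell_t\delta_t-\frac{R_t}\lambda\ell_t\ln\ell_t\,\Big|\,h_{t-1}\Big]\Big].$$

By the Gibbs variational inequality, the inner expectation is at most $(R_t/\lambda)\ln\mathbb E[e^{\lambda\delta_t/R_t}\mid h_{t-1}]\le\lambda\sigma^2/(2R_t)$. Since $\mathbb Em_{t-1}=\alpha$, the factor $\alpha$ cancels in (5).

(c) Monotonicity of $q_t$ gives $\Gamma(m)\le\sum_t\gamma^t\mathbb E[\delta_t\Delta_t]$. Apply Cauchy–Schwarz and $\sum_t\mathbb E\Delta_t^2\le\alpha(1-\alpha)$. ∎

If $\mathbb E\delta_t^2\le\sigma^2$ and $T=\infty$, the correction in (6) is at most $f\sigma^2/(2\alpha)$ for every discount factor. The value itself is typically of order $1/(1-\gamma)$.

One sufficient condition for bounded errors is that $0\le c\le1$, that $\pi$ is a stationary function of the belief, and that its belief kernel $\tau_\pi$ satisfies

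$$d_{TV}\big(\tau_\pi^k(b,\cdot),\tau_\pi^k(b',\cdot)\big)\le\tfrac12\quad\text{for all }b,b'\in\mathcal B.\tag{8}$$

Here $\mathcal B$ is a set of beliefs that contains $b_0$ and is closed under updates. The oscillation of $W(\cdot,p)$ over $\mathcal B$ is then at most $\sum_{j\ge0}2^{-\lfloor j/k\rfloor}=2k$, so $\mathbb E\delta_t^2\le k^2$. Condition (8) concerns the belief, and it allows hidden variables that never change.

The next theorem gives the exact size of the correction in a fixed model. It needs no densities.

**Assumption F (Forgetting).** Costs are bounded, and $\pi$ does not depend on $(\gamma,T)$. There are a function $\bar q$ and a summable sequence $(\varepsilon_j)$ such that, almost surely,

$$\big|\mathbb E[q_{t+j}(p)\mid h_t]-\bar q(p)\big|\le\varepsilon_j\quad\text{for all }t,j,p.$$

Moreover, $d_t\triangleq\sum_{j\ge0}\big(\mathbb E[q_{t+j}(\alpha)\mid h_t]-\mathbb E[q_{t+j}(\alpha)\mid h_{t-1}]\big)$ satisfies $\mathbb Ed_t^2\to\sigma^2$.

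Condition (8) implies Assumption F. In that case $\bar q$ is the stationary mean of $q_t$, and $\sigma^2$ is the asymptotic variance of $\sum_tq_t(\alpha)$.

**Theorem 5.2 (Sharp Correction).** *Under Assumption F, suppose $\bar q$ is differentiable at $\alpha$, and put $\kappa=-\bar q'(\alpha)$. If $\kappa>0$, then*

$$\lim_{\gamma\uparrow1,\ T=\infty}\big(\overline C_\alpha^\pi-V_\alpha^\pi\big)=\lim_{T\to\infty,\ \gamma=1}\frac{\overline C_\alpha^\pi-V_\alpha^\pi}{\ln T}=\frac{\sigma^2}{2\alpha\kappa}.$$

*If $\kappa=0<\sigma$, both limits are infinite.*

*Proof sketch.* The maximizing level process stays near $\alpha$ at the times that contribute most of $\Lambda$. There the problem is asymptotically quadratic, with optimal increments $\delta_t/(\kappa R_t)$. See Appendix B. ∎

Since $\bar q$ is monotone, it is differentiable at almost every level. The theorem also covers collision costs $c\in\{0,1\}$. If $\beta_t$ is the belief probability of a collision, then $q_t(p)=\mathbf 1\{p<\beta_t\}$, and $\kappa$ is the limiting density of $\beta_t$ at $\alpha$.

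**Remark 5.3 (Role of the assumptions).** In a fully observed problem, $\overline C_\alpha^\pi-V_\alpha^\pi=\mathrm{CVaR}_\alpha(G)-\mathbb EG$. For $\gamma=1$ and nondegenerate bounded i.i.d. costs, this has order $\sqrt T$. So some spread within the belief is needed to improve on (c). Forgetting matters too. Suppose the initial cost is zero, and a coin of bias $\alpha$, observed at time 1, fixes all later costs at 1 or 0. Then $\overline C_\alpha^\pi=V_\alpha^\pi/\alpha$. This is the largest possible ratio, because $\overline C_\alpha^\pi\le\mathbb EG/\alpha\le V_\alpha^\pi/\alpha$.

## 6 Minimax Planning Guarantees

Theorem 5.1 turns any guarantee for the CVaR cost into one for trajectory risk.

**Corollary 6.1 (End-to-End Guarantee).** *Suppose $V_\alpha^\pi\le V_\alpha^*+\varepsilon_{\rm plan}$, and let $\varepsilon_{\rm gap}$ be any applicable correction from Theorem 5.1. There is a POMDP $M^0\sim M$ such that, for every history-dependent, possibly randomized policy $\pi'$,*

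$$\overline C_\alpha^\pi\le\mathrm{CVaR}_\alpha(G_{M^0}^{\pi'})+\varepsilon_{\rm plan}+\varepsilon_{\rm gap}.$$

*Proof.* Let $M^0$ have state $(h,u)$, where $u$ is uniform and never changes. Observations follow $P(\cdot\mid h,a)$ independently of $u$, and the cost is $q(h,a;u)$. Then $M^0\sim M$. Taking $\zeta=\mathbf 1\{u<\alpha\}$ in (1) gives $\mathrm{CVaR}_\alpha(G_{M^0}^{\pi'})\ge V_\alpha^{\pi'}\ge V_\alpha^*$. Combine this with Theorem 5.1. ∎

Sometimes the only hidden quantity is a fixed severity parameter that increases all costs and does not affect the observed dynamics. The same proof then works with $M^0=M$, so the comparison is with the true optimum.

The correction $\varepsilon_{\rm gap}$ is a real error in the *value*, by Theorem 5.2. The error in the *policy* can be far smaller. Let $T=\infty$ and $H=1/(1-\gamma)$. Write $V^\pi(b,\alpha)$ and $Q^\pi(b,a,\alpha)$ for the CVaR cost value and action-value functions.

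**Theorem 6.2 (Approximate Saddle Point).** *Let $0\le c\le1$, and let $\pi$ be a stationary optimal policy for the CVaR cost at level $\alpha$. Assume (8), and assume that for all $b\in\mathcal B$:*

*(i) $(p'-p)/f\le q(b,a;p)-q(b,a;p')\le L(p'-p)$ for all $a$ and all $p<p'$;*

*(ii) $Q^\pi(b,a,\alpha)\ge V^\pi(b,\alpha)+g$ for all $a\ne\pi(b)$, where $g>0$.*

*There are $K_1,K_2>0$, depending only on $(\alpha,f,L,k,g)$, such that every history-dependent, possibly randomized policy $\pi'$ satisfies*

$$\overline C_\alpha^\pi\le\mathrm{CVaR}_\alpha(G_{M^\pi}^{\pi'})+K_1e^{-K_2\sqrt H}.\tag{9}$$

*Conversely, the model of Section 7 satisfies these assumptions with the same constants for all $\gamma$. In that model, for some $K_3$ and all large $H$, there is a policy $\pi'$ with $\overline C_\alpha^{\pi'}\le\overline C_\alpha^\pi-e^{-K_3\sqrt H}$.*

*Proof sketch.* In $M^\pi$, the posterior tail probability moves by $O(1/H)$ per step under any policy. While it stays near $\alpha$, deviating from $\pi$ does not help. It leaves that neighborhood within $n$ steps with probability $e^{-\Omega(H^2/n)}$, and later gains are discounted by $e^{-n/H}$. The two effects balance at $n=H^{3/2}$. See Appendix C. ∎

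The competitor in (9) may be designed with full knowledge of the model $M^\pi$. The policy $\pi$ uses only the current belief and is computed by an expectation-based planner.

## 7 A Worked Example

At each time $t\ge1$, the agent observes a fresh fair draw $\xi_t\in\{0,\frac14\}$, and $\xi_0=0$. A hidden uniform variable $u$ is independent of the observations. Action $a\in\{1,2\}$ costs $\xi_t+q^a(u)$, where

$$q^1(u)=\tfrac12-\tfrac u4,\qquad q^2(u)=\tfrac58(1-u).$$

Action 2 has the lower mean. At $\alpha=\frac12$, the CVaR costs are $\xi_t+\frac7{16}$ and $\xi_t+\frac{15}{32}$, so $\pi$ always plays action 1. Theorem 6.2 applies with $k=1$, $f=4$, $L=\frac58$ and $g=\frac1{32}$.

Here $\delta_t=\xi_t-\frac18$, $\sigma^2=\frac1{64}$ and $\kappa=\frac14$. By Theorem 5.2, $\overline C_\alpha^\pi-V_\alpha^\pi\to\frac1{16}$ as $\gamma\uparrow1$. Table 1 evaluates three upper bounds on this difference.

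**Table 1.** Upper bounds on $\overline C_\alpha^\pi-V_\alpha^\pi$ for $T=\infty$.

| Bound | Formula | $\gamma=0.95$ | $\gamma=0.99$ | $\gamma=0.999$ |
|---|---|---|---|---|
| Sum of marginal CVaRs | $\gamma/(16(1-\gamma))$ | 1.19 | 6.19 | 62.4 |
| Theorem 5.1(c) | $\gamma/(8\sqrt{1-\gamma^2})$ | 0.380 | 0.877 | 2.79 |
| Theorem 5.1(a) | $\gamma/16$ | 0.0594 | 0.0619 | 0.0624 |

## 8 Conclusion

The CVaR cost has a trajectory-level meaning. It is the worst-case CVaR of the realized return, evaluated with a frozen risk level. When beliefs have spread and forget their past, freezing the level changes the value by a constant or a logarithm. Under the conditions of Theorem 6.2, it costs exponentially little in performance. Any underestimate of trajectory risk is bounded by fluctuations that are visible in the belief process.

**Limitations and future work.** Our benchmark is the worst case over equivalent POMDPs. If hidden costs are known to decorrelate, the true CVaR can be much smaller. The total-variation mixing and uniform action gap in Theorem 6.2 are natural for finitely many reachable beliefs, but restrictive on a continuum. Theorems 4.1 and 5.1 and Corollary 6.1 need neither. We work with exact beliefs, so the error of a particle planner must be supplied separately through $\varepsilon_{\rm plan}$. The sharp minimax regret without an action gap remains open.

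## A Proofs of Theorem 4.1 and Corollary 4.2

Throughout the appendices, write

$$I(h,a;m)=\int_0^mq(h,a;p)\,dp,\qquad J(h,m)=\int_0^mW(h,p)\,dp,\qquad\overline J(h,m)=\int_0^m\overline W(h,p)\,dp.$$

By (3), $\overline J(h,1)$ is the expected remaining cost, so it is bounded. VaR commutes with increasing limits, because $P(Y_n>y)\uparrow P(Y>y)$ when $Y_n\uparrow Y$. Thus (3) also holds for $T=\infty$.

### A.1 Proof of Theorem 4.1

**Upper bound.** Let $M'\sim M$. By (1), choose $\zeta\in[0,1]$ with $\mathbb E\zeta=\alpha$ and $\mathbb E[G^\pi_{M'}\zeta]=\alpha\,\mathrm{CVaR}_\alpha(G^\pi_{M'})$. Histories have the same law in $M'$ and $M$, so $m_t=\mathbb E[\zeta\mid h_t]$ is a level process. Applying (1) conditionally gives $\mathbb E[c(x_t,a_t)\zeta\mid h_t]\le I(h_t,a_t;m_t)$. Hence

$$\alpha\,\mathrm{CVaR}_\alpha(G^\pi_{M'})\le\mathbb E\sum_t\gamma^tI(h_t,a_t;m_t).\tag{10}$$

Now let $m$ be any level process. Apply (1), given $h_t$, to $\overline W(h_{t+1},u')$ with the test variable $\mathbf 1\{u'<m_{t+1}\}$, whose conditional mean is $m_t$. This gives

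$$\overline J(h_t,m_t)\ge I(h_t,a_t;m_t)+\gamma\,\mathbb E[\overline J(h_{t+1},m_{t+1})\mid h_t].$$

Iterating,

$$\mathbb E\sum_t\gamma^tI(h_t,a_t;m_t)\le\overline J(h_0,\alpha).\tag{11}$$

**Construction of $M^\pi$.** The state is $(h,u)$, with $u_0$ uniform. The cost is $q(h,a;u)$, and the observation is the last entry of $h$.

For each $(h,a)$, draw $z\sim P(\cdot\mid h,a)$ and an independent uniform $u'$. Let $u$ be the distributional transform of $\overline W(haz,u')$. Then $u$ is uniform and

$$N(h,a;u)=\overline W(haz,u')\quad\text{almost surely}.\tag{12}$$

Define the transition from $(h,u)$ under $a$ as the conditional law of $(haz,u')$ given $u$. A jointly measurable version exists because the spaces are standard Borel.

If $u_t$ is uniform given $(h_t,a_t)$, then $(z_{t+1},u_{t+1})$ has conditional law $P(\cdot\mid h_t,a_t)\otimes\mathrm{Unif}$. By induction, $u_t$ is uniform given $(h_t,a_t)$ under every policy, including randomized ones. Thus $M^\pi\sim M$, and (12) holds along every policy's trajectory.

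**Attainment.** Under $\pi$, equations (3) and (12) give $\overline W(h_t,u_t)=c(x_t,a_t)+\gamma\overline W(h_{t+1},u_{t+1})$. Hence $G^\pi_{M^\pi}=\overline W(h_0,u_0)$. When $T=\infty$, this uses $\gamma^t\mathbb E\overline W(h_t,u_t)\to0$. Therefore $\alpha\,\mathrm{CVaR}_\alpha(G^\pi_{M^\pi})=\overline J(h_0,\alpha)$, and both (10) and (11) are equalities for $M'=M^\pi$ and its level process. ∎

### A.2 Proof of Corollary 4.2

Let $U^\pi(h,y)=\int_0^1(\overline W(h,p)-y)^+dp$. By (1) and (4), $\overline C_\alpha^\pi=\min_y\{y+U^\pi(h_0,y)/\alpha\}$. For bounded costs and any horizon, we claim that

$$U^\pi(h,y)=\min_{0\le w\le c_{\max}}\Big\{\int_0^1(q(p)-w)^+dp+\gamma\,\mathbb E\,U^\pi\Big(h',\frac{y-w}\gamma\Big)\Big\},\tag{13}$$

where $q$ and $N$ are evaluated at $(h,\pi(h))$.

The inequality $\le$ follows from $(q+\gamma N-y)^+\le(q-w)^++(\gamma N-y+w)^+$. Equality holds when $q-w$ and $\gamma N-y+w$ never have opposite signs. Let $m$ be the length of $\{p:\overline W(h,p)>y\}$.

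- If $0<m<1$, then $y\in[\overline W(h,m),\overline W(h,m-)]$. Choose $w\in[q(m),q(m-)]$ with $y-w\in[\gamma N(m),\gamma N(m-)]$.
- If $m=0$, take $w=q(0+)$.
- If $m=1$, take $w=q(1-)$.

Monotonicity gives the required signs in each case, which proves (13).

Backward induction now gives $U^\pi(h_t,y)\ge U_t(b_t,y)$ for every $\pi$. The functions $U_t$ are measurable in $b$ and 1-Lipschitz in $y$, so measurable minimizers exist. The policy that starts from a given budget, follows these minimizers and updates $y\mapsto(y-w)/\gamma$ attains equality at that budget. Minimizing over the initial budget finishes the proof. ∎

## B Proof of Theorem 5.2

We show that $\max_m\Gamma(m)/\Lambda\to\sigma^2/(2\kappa)$ in both limits. By (5), this proves the theorem.

**Time weights.** Write $\langle x_t\rangle=\Lambda^{-1}\sum_{t=1}^T\gamma^tx_t/R_t$, and regard this as an average over a random time $t$. In the discounted limit, $R_t=1/(1-\gamma)$ and $(1-\gamma)t$ is asymptotically exponential. In the undiscounted limit, $\ln R_t/\ln T$ is asymptotically uniform on $(0,1)$. In both cases, in probability under these weights,

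$$t,\ T-t,\ R_t\to\infty,\qquad\frac\Lambda{\gamma^tR_t}\to0,\qquad\sum_{s\le t}R_s^{-2}\to0.\tag{14}$$

**Decomposition.** Put

$$B_t(p)=W(h_t,p)-R_t\bar q(p),\qquad B=\sum_j\varepsilon_j,\qquad\psi(m)=\int_\alpha^m(\bar q(\alpha)-\bar q(p))\,dp.$$

Then $|B_t|\le B$ and $\delta_t=B_t(\alpha)-\mathbb E[B_t(\alpha)\mid h_{t-1}]$. In (5), write $q_t=\bar q+(q_t-\bar q)$. Split the integral of the second part into increments of $m$, and condition at the time of each increment. This gives

$$\Gamma(m)=\sum_{t\ge1}\gamma^t\,\mathbb E\int_{m_{t-1}}^{m_t}B_t(p)\,dp-\sum_t\gamma^t\,\mathbb E\psi(m_t).\tag{15}$$

Since $m$ is a martingale, we may subtract $\mathbb E[B_t(\alpha)\mid h_{t-1}]$ from the integrand.

We have $|\delta_t-d_t|\le2\sum_j(1-\gamma^j\mathbf 1\{j\le T-t\})\varepsilon_j$. Thus (14) gives $\langle\mathbb E\delta_t^2\rangle\to\sigma^2$.

Fix a small $\eta>0$, let $o_\eta=\bar q(\alpha-\eta)-\bar q(\alpha+\eta)$, and define

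$$\omega_t=\sum_{j\ge0}\min\big\{2\varepsilon_j,\ \mathbb E[q_{t+j}(\alpha-\eta)-q_{t+j}(\alpha+\eta)\mid h_t]+o_\eta\big\}\le2B.$$

By monotonicity, $|B_t(p)-B_t(\alpha)|\le\omega_t$ whenever $|p-\alpha|\le\eta$. Jensen's inequality and dominated convergence give $\limsup_t\mathbb E\omega_t\le2\sum_j\min\{\varepsilon_j,o_\eta\}$. Consequently,

$$\lim_{\eta\to0}\limsup\langle\mathbb E\omega_t^2\rangle=0.\tag{16}$$

**Upper bound.** Let $0<\kappa_-<\kappa$. Define the convex function $\chi$ by $\chi(\alpha)=\chi'(\alpha)=0$ and $\chi''=\kappa_-\mathbf 1_{[\alpha-\eta,\alpha+\eta]}$. For small $\eta$, differentiability and monotonicity of $\bar q$ give

$$\psi(m)\ge\chi(m)\ge\tfrac12\kappa_-\eta\,(m-\alpha)^2\quad\text{on }[0,1].$$

Let $m$ maximize $\Gamma$, and let $\mathcal E=\sum_{t\ge1}\gamma^tR_t\mathbb E\Delta_t^2$. By (7), (15) and Cauchy–Schwarz,

$$0\le\Gamma(m)\le B\sqrt{\Lambda\mathcal E}-\tfrac12\kappa_-\eta\,\mathcal E.$$

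So $\mathcal E=O(\Lambda)$ for fixed $\eta$. Since $\mathbb E(m_t-\alpha)^2$ is nondecreasing in $t$, (7) bounds it by $\mathcal E/(\gamma^tR_t)$. Let $A_t$ be the event that both $m_{t-1}$ and $m_t$ are within $\eta$ of $\alpha$. Chebyshev's inequality and (14) give $\langle P(A_t^c)\rangle\to0$.

By convexity and the martingale property, $\mathbb E\chi(m_t)-\mathbb E\chi(m_{t-1})\ge\frac12\kappa_-\mathbb E[\Delta_t^2\mathbf 1_{A_t}]$. Substituting in (15),

$$\begin{aligned}\Gamma(m)&\le\sum_{t\ge1}\gamma^t\mathbb E\Big[\Big((|\delta_t|+\omega_t)|\Delta_t|-\frac{\kappa_-R_t}2\Delta_t^2\Big)\mathbf 1_{A_t}+2B|\Delta_t|\mathbf 1_{A_t^c}\Big]\\&\le\frac\Lambda{2\kappa_-}\big\langle\mathbb E(|\delta_t|+\omega_t)^2\big\rangle+2B\sqrt{\Lambda\mathcal E\langle P(A_t^c)\rangle}.\end{aligned}$$

The last term is $o(\Lambda)$. Pass to the limit, let $\eta\to0$ using (16), and then let $\kappa_-\uparrow\kappa$.

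**Lower bound.** Let $\kappa_+>\kappa\ge0$. Take $\eta<\min\{\alpha,1-\alpha\}$ so small that $\psi(m)\le\frac12\kappa_+(m-\alpha)^2$ for $|m-\alpha|\le\eta$. Define

$$\Delta_t=\frac{\delta_t}{\kappa_+R_t}\mathbf 1_{A_t'},\qquad A_t'=\Big\{|m_{t-1}-\alpha|\le\frac\eta2,\ R_t\ge\frac{4B}{\kappa_+\eta}\Big\}.$$

Since $|\delta_t|\le2B$, this defines a level process that stays within $\eta$ of $\alpha$. Also $\mathbb E(m_t-\alpha)^2\le(2B/\kappa_+)^2\sum_{s\le t}R_s^{-2}$, so (14) gives $\langle P(A_t')\rangle\to1$. By (7) and (15),

$$\Gamma(m)\ge\frac\Lambda{\kappa_+}\Big\langle\mathbb E\Big[\Big(\frac{\delta_t^2}2-\omega_t|\delta_t|\Big)\mathbf 1_{A_t'}\Big]\Big\rangle.$$

Passing to the limit and letting $\eta\to0$ gives $\liminf\max_m\Gamma(m)/\Lambda\ge\sigma^2/(2\kappa_+)$. Let $\kappa_+\downarrow\kappa$. This also covers $\kappa=0<\sigma$. ∎

## C Proof of Theorem 6.2

Since $\pi$ is stationary, $W$ and $\overline W$ depend on the history only through the belief. They take values in $[0,H]$. Let $S_b(y)=P(\overline W(b,u)>y)$ for uniform $u$. Implied constants depend only on $(\alpha,f,L,k,g)$. It suffices to treat large $H$, since otherwise we can increase $K_1$.

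### C.1 Upper Bound

**Step 1: the worst-case laws are close to each other.** Mixing preserves density bounds, and quantile slopes add in (3). Induction on the horizon and (i) therefore give $\overline W(b,p)-\overline W(b,p')\ge H(p'-p)/f$ for $p<p'$. Thus $S_b$ is $(f/H)$-Lipschitz.

Run $\pi$ in $M^\pi$ from $b$. Then $\overline W(b,u_0)=\sum_{t<k}\gamma^tc(x_t,a_t)+\gamma^k\overline W(b_k,u_k)$. Since $(1-\gamma^k)H\le k$, the variables $\overline W(b,u_0)$ and $\overline W(b_k,u_k)$ differ by at most $k$. Hence $|S_b(y)-\mathbb ES_{b_k}(y)|\le kf/H$. By (8), the oscillation $s$ of $b\mapsto S_b(y)$ satisfies $s\le2kf/H+s/2$. Therefore

$$|S_b(y)-S_{b'}(y)|\le\epsilon\triangleq4kf/H\quad\text{for all }b,b',y.\tag{17}$$

**Step 2: quantile estimate.** Apply Theorem 5.1(a) from $b$ at level $p$. Since $\mathbb E\delta_t^2\le k^2$, it gives

$$0\le\overline J(b,p)-J(b,p)\le fk^2/2.\tag{18}$$

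By (i), $W(b,\cdot)$ is $LH$-Lipschitz. For $0<s<p$,

$$\overline W(b,p)\le\frac{\overline J(b,p)-\overline J(b,p-s)}s\le W(b,p)+LHs+\frac{fk^2}{2s}.$$

The interval $[p,p+s]$ gives the corresponding lower bound. Taking $s=H^{-1/2}$,

$$\overline W(b,p)=W(b,p)+O(\sqrt H)\quad\text{for }H^{-1/2}<p<1-H^{-1/2}.\tag{19}$$

**Step 3: the level update.** Put $\eta=\frac12\min\{\alpha,\ 1-\alpha,\ \alpha g/(2k+1)\}$. Given $b$, any action $a$, and $m$ with $|m-\alpha|\le\eta$, let

$$y=N(b,a;m),\qquad m'=S_{b'}(y),$$

where $b'$ is the next belief. The mixed law in (3) has no atoms, so $\mathbb Em'=m$. By (17), $|m'-m|\le\epsilon$. By (12), the events $\{u<m\}$ and $\{u'<m'\}$ agree almost surely in $M^\pi$, since both equal $\{\overline W(b',u')>y\}$.

**Step 4: deviations do not help.** We claim that, for $|m-\alpha|\le\eta$ and every action $a$,

$$I(b,a;m)+\gamma\,\mathbb E\overline J(b',m')\ge\overline J(b,m).\tag{20}$$

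For $a=\pi(b)$ this is an equality, by (3) and Step 3. For other actions, fix $m$ and define

$$r(b,a)=\mathbb E[\overline J(b',m')-\overline J(b',m)]=\mathbb E\int_m^{m'}(\overline W(b',p)-y)\,dp.$$

We have $\overline W(b',p)>y$ exactly when $p<m'$. Thus $r\ge0$, and $y$ lies between $\overline W(b',m+2\epsilon)$ and $\overline W(b',m-2\epsilon)$. By (19) and the Lipschitz bound on $W$, these two values differ by $O(\sqrt H)$. Hence $\sup r=O(H^{-1/2})$.

The bounded function $e(b)=\overline J(b,m)-J(b,m)$ solves $e=\gamma r_\pi+\gamma\tau_\pi e$, where $r_\pi(b)=r(b,\pi(b))$. By (8), its oscillation is at most $2k\sup r$. Write $\tau_a$ for the belief kernel under $a$. The left side of (20) minus its right side equals

$$D(m)+\gamma\big(r(b,a)-r_\pi(b)\big)+\gamma(\tau_a-\tau_\pi)e(b)\ \ge\ D(m)-(2k+1)\sup r,$$

where

$$D(m)=I(b,a;m)-I(b,\pi(b);m)+\gamma(\tau_a-\tau_\pi)J(\cdot,m)(b).$$

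By (ii), $D(\alpha)\ge\alpha g$. The function $D$ is $(2k+1)$-Lipschitz, because $q\in[0,1]$ and $W(\cdot,p)$ has oscillation at most $2k$. So $D(m)\ge\alpha g/2$, which proves (20) for large $H$.

**Step 5: stopping.** Run any policy $\pi'$ in $M^\pi$. Start from $m_0=\alpha$, and update as in Step 3 until the first time $\theta$ with $|m_\theta-\alpha|>\eta$. Up to that time, $\{u_t<m_t\}$ agrees with $\{u_0<\alpha\}$. Use this event in (1), discard the costs from time $\theta$ onward, and sum (20):

$$\alpha\,\mathrm{CVaR}_\alpha(G^{\pi'}_{M^\pi})\ge\mathbb E\sum_{t<\theta}\gamma^tI(b_t,a_t;m_t)\ge\overline J(b_0,\alpha)-H\,\mathbb E\gamma^\theta.$$

The maximal Azuma–Hoeffding inequality gives

$$\mathbb E\gamma^\theta\le e^{-n/H}+2\exp\big(-\eta^2/(2n\epsilon^2)\big).$$

For $n=\lceil H^{3/2}\rceil$, both terms are $e^{-\Omega(\sqrt H)}$. Since $\overline J(b_0,\alpha)=\alpha\overline C_\alpha^\pi$, this proves (9). ∎

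### C.2 Tightness

Consider the model of Section 7 with $\alpha=\frac12$. Let $U^a$ be the function $U^\pi$ of Appendix A.2 for the policy that always plays $a$. For a budget $y$, put $v=y/H-\frac18$.

**Action 2 is better at low budgets.** We have $U^a(b,y)=\max_m\{\overline J^a(b,m)-my\}$ and $W^a(b,p)=H(\frac18+q^a(p))+O(1)$. Estimate (18) holds for both constant policies, so

$$U^a(b,y)=H\int_0^1(q^a(p)-v)^+dp+O(1).$$

At $v=\frac14$, the integrals are $\frac18$ for $a=1$ and $\frac9{80}$ for $a=2$. By continuity, there is $v^\dagger\in(\frac14,\frac38)$ such that, for large $H$,

$$U^1(b,y)-U^2(b,y)\ge1\quad\text{whenever }v\in[\tfrac14,v^\dagger].\tag{21}$$

**The improved policy.** Start with $y_0=\overline W(b_0,\frac12)$. By (19), $v_0=\frac38+O(H^{-1/2})$. Play action 1 and update

$$m_t=S_{b_t}(y_t),\qquad w_t=\xi_t+q^1(m_t),\qquad y_{t+1}=(y_t-w_t)/\gamma,$$

until the first time $\theta$ with $v_\theta\notin(v^\dagger,\frac7{16})$. If $v_\theta\le v^\dagger$, the policy $\pi'$ plays action 2 from then on. Otherwise it continues with action 1.

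For $t<\theta$, (19) and the linearity of $q^1$ show that $m_t\in(0,1)$ and $q^1(m_t)=v_t+O(H^{-1/2})$. Hence

$$y_{t+1}-y_t=\frac{y_t/H-w_t}\gamma=\frac18-\xi_t+O(H^{-1/2}).\tag{22}$$

In particular, a lower exit has $v_\theta\in[\frac14,v^\dagger]$ for large $H$.

The threshold $w_t$ attains the minimum in (13) for $\pi$, and it is feasible for $\pi'$. Subtract the two recursions, iterate up to $\theta$, and use (21):

$$U^\pi(h_0,y_0)-U^{\pi'}(h_0,y_0)\ge\mathbb E\big[\gamma^\theta\mathbf 1\{\theta<\infty,\ v_\theta\le v^\dagger\}\big].\tag{23}$$

**Probability of a lower exit.** Consider $n=\lceil\sqrt H\rceil$ consecutive blocks of $\lceil H\rceil$ steps. In each block, the error terms in (22) total at most $K\sqrt H$ in absolute value, for a constant $K$. Call a block *good* if its partial sums of $\frac18-\xi_t$ stay below $\sqrt H$ and end below $-(K+1)\sqrt H$. By Donsker's theorem, each block is good with probability at least some $p_0>0$ for all large $H$. The blocks are independent.

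Suppose all blocks are good. Before time $\theta$, the budget falls by at least $\sqrt H$ per block and never exceeds $y_0+(K+1)\sqrt H$. It must therefore exit at the lower end within the $n$ blocks. The right side of (23) is thus at least $p_0^n\gamma^{n\lceil H\rceil}\ge e^{-K_3\sqrt H}$.

Finally, $\overline C_\alpha^\pi=y_0+2U^\pi(h_0,y_0)$ and $\overline C_\alpha^{\pi'}\le y_0+2U^{\pi'}(h_0,y_0)$. Hence $\overline C_\alpha^{\pi'}\le\overline C_\alpha^\pi-e^{-K_3\sqrt H}$. ∎
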